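# When Are Follow-ups Enough? The Price of an Unknown Reward in Bandits with Post-serving Contexts

Claude

*Autonomous unpublished manuscript*

## Abstract

In a bandit with post-serving contexts, an action produces an observable follow-up, such as watch time, and the reward is an unknown function of it. The known guarantee for this model assumes a pointwise confidence bound for the follow-up map. We replace that assumption by a necessary one: the problem can be learned with regret $R(n)$ when the reward function is known. Follow-ups may depend on the action in any way.

For $d$-dimensional linear rewards, we show that the worst-case minimax regret with unknown reward is
$$\widetilde\Theta\big(\min\{T,\ d^{3/2}R(T/d)+d\sqrt T\}\big)$$
for every rate $R$. An efficient black-box reduction attains it. For logistic rewards no such reduction exists: in dimension $O(\log T)$, known-reward regret $1$ is compatible with unknown-reward regret $\Omega(T^{0.99})$. Finally, we give a combinatorial characterization of all reward classes for which learnability with a known reward implies learnability with an unknown one.

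## 1 Introduction

Contextual bandits are a standard model for recommendation systems that learn while they serve (Li et al., 2010). The learner sees a context, picks an action and receives a reward. Real systems see more than this. Wang et al. (2023a) named the features that arrive after the action the *post-serving context*, and showed how to use them when the reward is linear in them.

Consider a video platform. A recommendation leads the user to watch, skip or share, and the user's satisfaction depends on that behaviour. The platform may have a good learning algorithm for any objective it can write down, such as a fixed combination of watch time and shares. It does not know which objective is the right one. This raises a basic question.

> If a problem can be learned whenever the reward function is known, can it be learned when the reward function is unknown, and at what price?

Wang et al. (2023a) obtain sublinear regret when the mean follow-up can be estimated with a known pointwise error bound of elliptical shape. They identify this assumption as the main limitation of their work. We assume only the premise of the question. The difficulty is that a learner for one objective may ignore everything that matters for another.

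**Main Contributions.**

- First, we design poCascade, which turns any known-reward learner with regret $R(n)$ into a learner for unknown linear rewards with regret $\widetilde O(d^{3/2}R(T/d)+d\sqrt T)$ (Theorem 1). It makes one call to the given learner per round. For linear rewards, known-reward learnability is therefore both necessary and sufficient.
- Second, we prove that this bound is tight up to logarithms for every rate $R$ (Theorem 2). For $R(n)=Bn^{1-\alpha}$ it reads $Bd^{1/2+\alpha}T^{1-\alpha}+d\sqrt T$. The factor $d^{1/2+\alpha}$ disappears when actions do not influence follow-ups (Proposition 1).
- Third, we show that a logistic link makes the price exponential in $d$, although the eluder dimension remains $\widetilde O(d)$ (Theorem 3).
- Lastly, we answer the qualitative question for every reward class. Learnability always transfers if and only if the class has no arbitrarily long sequence in which each function beats all its predecessors somewhere by a fixed margin (Theorem 4).

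## 2 Related Works

**Bandits with information revealed after the action.** Our model contains those of Wang et al. (2023a), including their action-dependent variants. Kirschner and Krause (2019) assume that the law of the hidden context is known. Sessa et al. (2019) combine optimism with Hedge when an opponent's move is seen afterwards, and Proposition 1 uses their method. Finitely many post-action outcomes are studied by Bilodeau et al. (2022), Eldowa et al. (2024) and Abouei et al. (2026). We impose no structure on the follow-up law.

**Learning the reward of a trajectory.** Efroni et al. (2021), Cassel et al. (2024) and Liu et al. (2026) learn linear rewards from aggregated feedback in tabular and linear MDPs, by modifying particular algorithms. From Cassel et al. we take the idea of a logarithmic number of Gaussian reward perturbations, frozen until a determinant doubles. Wang et al. (2023b) give a black-box reduction from preferences to reward labels, in which the base algorithm still learns the reward. We know of no earlier work that determines the overhead of a reduction to known rewards.

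**Randomized exploration.** The classical analyses of linear Thompson sampling give $\widetilde O(d^{3/2}\sqrt T)$ regret (Agrawal and Goyal, 2013; Abeille and Lazaric, 2017). Gopalan (2026) obtains $O(d\sqrt T)$ for a fixed, known action set with an exact optimization oracle. Our proof shares three ingredients with that work: designs that are independent of their own noise (an idea going back to Auer, 2002), a Gaussian convex comparison, and a convexity step that links consecutive estimates. Here the mean features are unknown and vary with the context. The oracle is also a learner, which must restart whenever its objective changes.

**Lower bounds and dimensions.** Nearly orthogonal vectors cause a $\sqrt d$ amplification of error in misspecified linear bandits (Du et al., 2020; Lattimore et al., 2020), and they play a similar part in Theorem 2. Theorem 3 hides a direction by cancelling low moments, as in the statistical query bounds of Diakonikolas et al. (2017). The dimension in Theorem 4 is a real-valued version of the semi-ladder index of Fabiański et al. (2019), and our count of bad blocks follows their progress argument.

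## 3 Bandits with Post-Serving Contexts

**Basic setup.** Each context $x$ has an action set $\mathcal A(x)$, possibly infinite. An *environment* $P$ assigns to each pair $(x,a)$ a law of the post-serving context $z$. A known map $u(x,a,z)\in\mathcal U$ gives the *feature*. A *problem* consists of these sets, this map and a known class $\mathcal P$ of environments. The reward is
$$r=f^\star(u)+\eta,$$
where $f^\star$ is an unknown member of a class $\mathcal F\subseteq[-1,1]^{\mathcal U}$. The noise $\eta$ is drawn afresh from a centered $1$-sub-Gaussian law that may depend on $(x,a,z)$. All maps are assumed measurable.

The linear class $\mathcal F_{\rm lin}$ consists of the functions $u\mapsto\langle w,u\rangle$, with $u$ and $w$ in the unit ball of $\mathbb R^d$. Up to scaling, the basic model of Wang et al. (2023a) has $u=e_a\otimes(x,z)$. An action may also be a policy and $z$ its trajectory, which gives episodic reinforcement learning with one reward per episode.

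### 3.1 Problem Settings and Assumptions

The contexts $x_1,\dots,x_T$ are arbitrary and fixed in advance. In round $t$:

1. The context $x_t$ is revealed.
2. The learner plays $a_t\in\mathcal A(x_t)$.
3. It sees $z_t\sim P(\cdot\mid x_t,a_t)$, hence $u_t=u(x_t,a_t,z_t)$, and the reward $r_t$.

Let $h_t(f)=\sup_a\mathbb E[f(u)\mid x_t,a]$. The regret is
$$\mathrm{Regret}(T)=\mathbb E\sum_{t=1}^T\big(h_t(f^\star)-f^\star(u_t)\big).$$

The environment and the reward can each be harmless alone and still be unlearnable together. Let the actions be video lengths $j\in[N]$. The watch time is $u=j$ if $j\le\theta$ and $u=1$ otherwise. The reward is $\mathbf 1\{u\ge\theta'\}$. A learner who knows either $\theta$ or $\theta'$ plays that number and has zero regret.

Now let $\theta=\theta'$ be uniform on $[N]$, with $N=2^{T+1}$. If $\theta\ge2$, only the action $\theta$ is paid. Each failure reveals one bit, so a deterministic learner can reach fewer than $2^T$ candidates. This gives the following.

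**Observation 1.** *For every $T$ there is a problem with threshold rewards whose minimax regret is zero if either the environment or the reward is known, and at least $T/2$ otherwise.*

A *rate* is a nondecreasing function $R:\mathbb N\to(0,\infty)$ such that $R(n)/n$ is nonincreasing.

**Assumption 1 (Learnability with a known reward).** *For every $f\in\mathcal F$ and $n\ge1$ there is an algorithm $\mathsf{Base}(f,n)$ that sees only contexts and post-serving contexts. Its $n$-round regret for the reward $f$ is at most $R(n)$, for every $P\in\mathcal P$ and every context sequence.*

We call such a problem *$R$-learnable*. The assumption is necessary for regret $R(n)$, because any learner for unknown rewards yields $\mathsf{Base}(f,n)$ when it is fed the rewards $f(u_t)$. We study
$$\mathfrak R_T(\mathcal F,R)=\sup_{R\text{-learnable problems}}\ \inf_{\text{algorithms}}\ \sup_{P,\,f^\star,\,\text{noise},\,x_{1:T}}\mathrm{Regret}(T).$$

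Wang et al. (2023a) assume that the mean follow-up can be estimated at every $x$ with error $\widetilde O(\|x\|_{X_t^{-1}}^{2\alpha})$, where $X_t$ is the regularized Gram matrix of past contexts. This implies Assumption 1 with exponent $1-\alpha$. It is much stronger, since it forces the map to be determined by its values on any basis. Assumption 1 also covers, for example, all Lipschitz maps on a cube when there are finitely many actions.

### 3.2 Warm-up: Why Do the Usual Tools Fall Short?

Running $\mathsf{Base}$ on the current reward estimate fails, because it may never visit the directions in which the estimate is wrong. Optimism would correct this, but it requires maximizing $h_t$ over a confidence set. Under Assumption 1, each value of $h_t$ is accessible only through a separate run of $\mathsf{Base}$, and a net of rewards needs exponentially many runs. The usual inflated random perturbations avoid the net but cost $d^{3/2}\sqrt T$, even when $\mathsf{Base}$ is perfect.

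We need a few uninflated perturbations that remain useful over a long run.

## 4 A Coverage Lemma for Gaussian Ensembles

The next lemma says that a small Gaussian sample is as large as a least-squares error, when both are measured by any one even convex function. For $\xi\sim N(0,I_d)$, let $\mathrm{med}(F)$ be the smallest median of $F(\xi)$.

**Lemma 1 (Coverage).** *Let $F:\mathbb R^d\to[0,\infty)$ be even and convex, and let $\ell\ge1$. Each of the following holds with probability at least $1-e^{-\ell}$.*

*(a) If $\xi_1,\dots,\xi_M$ are independent standard Gaussian vectors and $M\ge8\ell$, then*
$$\mathrm{med}(F)\le\frac4M\sum_{i=1}^MF(\xi_i).$$

*(b) Let $y=v_0+\sum_{j=1}^nv_j\eta_j$, where the $v_j$ are fixed, $\|v_0\|\le1$, $\sum_{j\ge1}v_jv_j^\top\preceq I$, and the $\eta_j$ are independent, centered and $1$-sub-Gaussian. Then*
$$F\big(y/(25\sqrt\ell)\big)\le\mathrm{med}(F).$$

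Two features matter for us.

1. Neither $M$ nor the factor $25\sqrt\ell$ depends on $d$, although $\|y\|$ can be of order $\sqrt d$.
2. Both parts hold with high probability. They therefore survive a union bound over all times at which a run might end. A comparison of expectations would not suffice, because the length of a run depends on its perturbations.

*Proof sketch.* The set $\{F\le\mathrm{med}(F)\}$ is symmetric and convex, and has Gaussian measure at least $1/2$. Its gauge thus has constant Lipschitz norm and constant Gaussian mean. A convex comparison transfers Gaussian concentration to $y$. The full proof is in Appendix A.1.

## 5 Optimal Learning of Linear Rewards with Post-Serving Contexts

### 5.1 The Main Algorithm

We identify a linear reward with its parameter and write $w^\star$ for the true one. If $\|w\|>1$, then $\mathsf{Base}(w,n)$ means $\mathsf{Base}(w/\|w\|,n)$. Set
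$$L=\log(2T),\quad \ell=10L,\quad M=\lceil8\ell\rceil,\quad \rho=200\sqrt\ell,\quad m=\lceil T/d\rceil.$$

**Parameter learning.** There are $S=\lceil\log_2(T+1)\rceil$ *levels*. Each round goes to level $s\in[S]$ with probability $q_s=2^{s-1}/(2^S-1)$. A level runs ridge regression on its own rounds. It *publishes* its estimate whenever the determinant of its Gram matrix doubles.

**Ensemble construction.** Level $s$ runs $2M$ copies of $\mathsf{Base}$. Their objectives are centered at the estimate of level $s-1$ and perturbed according to the Gram matrix of level $s$. Thus the rewards collected by a level never affect its own actions.

**Algorithm 1: poCascade.**

Initialize $A^s=V^s=I$ and $y^s=\widehat w^s=0$ for all $s\in[S]$. Keep $\widehat w^0=0$ throughout. For $t=1,\dots,T$:

1. For each level $s$, start a new *epoch* if $m$ divides $t-1$, or if level $s$ or $s-1$ published in round $t-1$. To do so, draw $\xi_1,\dots,\xi_M\sim N(0,I_d)$ and set $p_{\pm i}=\pm\rho(V^s)^{-1/2}\xi_i$. Replace the level's copies by the $2M$ fresh copies $\mathsf{Base}(\widehat w^{s-1}+p_{\pm i},m)$.
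2. Draw a level $s\sim q$ and one of its copies uniformly. Give $x_t$ to that copy, play its action and return $z_t$ to it.
3. Update $A^s\leftarrow A^s+u_tu_t^\top$ and $y^s\leftarrow y^s+r_tu_t$.
4. If $\det A^s>2\det V^s$, publish $V^s\leftarrow A^s$ and $\widehat w^s\leftarrow(A^s)^{-1}y^s$.

Apart from running $\mathsf{Base}$, a round takes $\mathrm{poly}(d,\log T)$ operations. The reduction does not use $R$ or $\mathcal P$.

### 5.2 Regret Analysis

**Theorem 1 (Regret of poCascade).** *Suppose Assumption 1 holds for $\mathcal F_{\rm lin}$, and each action set has at most $K\le\infty$ elements. There is a universal constant $C$ such that*
$$\mathrm{Regret}(T)\le C\Big(L^{7/2}\,d^{3/2}R(\lceil T/d\rceil)+L^2\sqrt{dT\min\{d,\log(2K)\}}\Big).$$

The algorithm starts $\widetilde O(d)$ copies of $\mathsf{Base}$. Each has horizon $\lceil T/d\rceil$ and an objective of norm $\widetilde O(\sqrt d)$. This explains the first term. The second term pays for the perturbations. Lemma 1 shows that these two costs also control the estimation error that a level passes on. The proof is in Appendix A.2.

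### 5.3 A Matching Lower Bound

The restarts and the large objectives might look like artifacts of the reduction. In fact every algorithm must pay for both at once.

**Theorem 2 (Lower bound).** *There is a universal constant $c>0$ such that the following holds for every rate $R$ and all $T\ge d$. There is an $R$-learnable problem for $\mathcal F_{\rm lin}$ on which every algorithm has worst-case regret at least*
$$c\min\Big\{T,\ \frac{d^{3/2}R(\lceil T/d\rceil)}{\sqrt{\log(8T)}}\Big\}.$$
*It has one context, deterministic follow-ups and noiseless rewards.*

The construction hides about $d/4$ random directions, only one of which is rewarded. An objective chosen without knowing a direction has correlation about $d^{-1/2}$ with it. Finding that direction can therefore take very long without hurting the known-reward learner. The unknown-reward learner must repeat the search $\Omega(d)$ times. The proof is in Appendix A.3.

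The ordinary linear bandit, with $u=a$, is $R$-learnable for every $R$. Fact 6 of Appendix B, applied in dimension $\min\{d,\lfloor\sqrt T\rfloor\}$, shows that its minimax regret is $\Omega(\min\{T,d\sqrt T\})$. Together with Theorems 1 and 2, this determines the price.

**Corollary 1.** *For every rate $R$ and all $T\ge d$, up to factors polylogarithmic in $T$,*
$$\mathfrak R_T(\mathcal F_{\rm lin},R)\asymp\min\big\{T,\ d^{3/2}R(\lceil T/d\rceil)+d\sqrt T\big\}.$$

## 6 Generalizations

We now vary the follow-ups and the reward class. The proofs are in Appendix A.4.

### 6.1 Action-Independent Post-Serving Contexts

If the law of $z$ does not depend on the action, all copies of $\mathsf{Base}$ can be simulated from one stream. The two costs then add.

**Proposition 1.** *Suppose Assumption 1 holds for $\mathcal F_{\rm lin}$ and $P(\cdot\mid x,a)$ does not depend on $a$. Then some algorithm, not necessarily efficient, has regret at most $R(T)+O(Ld\sqrt T)$.*

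The multiplicative price in Corollary 1 is thus caused by the influence of actions on follow-ups.

### 6.2 Generalization to Logistic Rewards

Let $\mathcal F_{\rm log}$ consist of the functions $u\mapsto\tanh\langle w,u\rangle$, with $u$ and $w$ in the unit ball. These are the means of $\pm1$ clicks in a logistic model. The link has slope between $0.4$ and $1$, so the class has eluder dimension $\widetilde O(d)$ (Russo and Van Roy, 2013).

**Theorem 3 (Exponential price).** *Suppose $\lambda:=d/(2\log(8T))\ge2$. There is a problem for $\mathcal F_{\rm log}$ with the following properties.*

1. *It is $R$-learnable with $R\equiv1$.*
2. *If the environment is known, regret $O(\sqrt T)$ is achievable.*
3. *If neither the environment nor the reward is known, every algorithm has worst-case regret at least $\frac{T}{200}(4T)^{-4/\log\lambda}$.*

For every fixed $c>0$, dimension $O(\log T)$ therefore forces regret $\Omega(T^{1-c})$. In particular, a general bound $C(d)T^{1-\alpha}$ with fixed $\alpha>0$ requires $C(d)=e^{\Omega(d)}$.

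### 6.3 Generalization to Arbitrary Reward Classes

Call $\mathcal F$ *composable* if every problem that is $R$-learnable for some $R(n)=o(n)$ has minimax regret $o(T)$ with unknown reward.

**Definition 1.** Functions $f_1,\dots,f_n\in\mathcal F$ form an *$\epsilon$-record sequence* if there are points $u_1,\dots,u_n\in\mathcal U$ such that
$$f_i(u_i)\ge f_j(u_i)+\epsilon\qquad\text{for all }j<i.$$
Let $\mathrm{rec}_\epsilon(\mathcal F)$ be the supremum of the lengths of such sequences.

**Theorem 4 (Characterization).** *$\mathcal F$ is composable if and only if $\mathrm{rec}_\epsilon(\mathcal F)<\infty$ for every $\epsilon>0$. If $\mathrm{rec}_\epsilon(\mathcal F)=\infty$, there is a single problem with known-reward regret $O(\log(2n))$ and unknown-reward minimax regret at least $\epsilon T/4$ for every $T$.*

Every class that is totally bounded in the supremum norm is composable. Thresholds on the line are not, although their VC dimension is one. The property is also one-sided. On $\mathbb N$, the class of functions $-\mathbf 1\{u=i\}$ has record length at most two and is composable. The class of functions $\mathbf 1\{u=i\}$ is not composable.

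## 7 Conclusions and Limitations

**Conclusions.** For linear rewards, follow-ups need no learnability assumption beyond the necessary one. Not knowing the reward changes the worst-case regret from $R(T)$ to $d^{3/2}R(T/d)+d\sqrt T$, up to logarithms. For logistic rewards the price is exponential in $d$. For general rewards, record sequences decide whether learnability survives at all.

**Limitations.** Our bounds are in expectation, and contexts may not react to the learner's actions. Corollary 1 is a worst case over problems. Additional structure can lower the dimension factor, as it does under the assumption of Wang et al. (2023a). The lower bounds use large action sets, and the optimal first term for small $K$ remains open. Theorem 4 is qualitative. We have not optimized constants or logarithms, and we report no experiments.

## Appendix A: Missing Proofs

Facts 1–6 are stated in Appendix B. In each lower bound we put a prior on the instance, so it suffices to consider deterministic learners.

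### A.1 Missing Proofs in the Coverage Lemma

**Proof of Lemma 1.** For (a), each event $F(\xi_i)\ge\mathrm{med}(F)$ has probability at least $1/2$. By Hoeffding's inequality, at least $M/4$ of them occur with probability at least $1-e^{-M/8}$. The claim follows because $F\ge0$.

For (b), let $\mathcal B=\{F\le\mathrm{med}(F)\}$. This set is closed, convex and symmetric, and has Gaussian measure at least $1/2$. It contains the ball of radius $2/3$. Otherwise, separation and symmetry would place it in a slab of half-width $2/3$, which has Gaussian measure less than $1/2$.

Hence the gauge $N$ of $\mathcal B$ is a seminorm with $N(v)\le\frac32\|v\|$, and $\mathcal B=\{N\le1\}$. Some median of $N(\xi)$ is at most $1$. A mean and a median differ by at most one standard deviation, so Fact 2 gives $\mathbb EN(\xi)\le5/2$.

Let $\eta$ be centered and $1$-sub-Gaussian, and let $g\sim N(0,1)$. For $t\ge0$,
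$$\mathbb E(\eta-t)_+\le\int_t^\infty e^{-v^2/2}\,dv=\sqrt{2\pi}\,\mathbb P(g>t)\le4\,\mathbb E[g\mathbf 1\{g>t\}]\le\mathbb E(5g-t)_+.$$
The second inequality uses $\mathbb E[g\mid g>t]\ge\sqrt{2/\pi}$. For centered $X$ we have $\mathbb E(X-t)_+=-t+\mathbb E(-X+t)_+$. Applying the display to $-\eta$ therefore extends the comparison to $t<0$.

By Fact 4, replacing $\eta$ by $5g$ can only increase the expectation of a convex function. Put $Z=\sum_{j\ge1}v_j\eta_j$ and make this replacement one summand at a time. The Gaussian vector $\sum_jv_jg_j$ has covariance at most $I$, so by Jensen's inequality we may then replace it by $\xi$. For $\theta>0$ this gives
$$\mathbb Ee^{\theta N(Z)/5}\le\mathbb Ee^{\theta N(\xi)}\le e^{5\theta/2+9\theta^2/8}.$$
By the Chernoff bound, with probability at least $1-e^{-\ell}$,
$$N(y)\le\tfrac32+5\big(\tfrac52+\tfrac32\sqrt{2\ell}\big)\le25\sqrt\ell.$$
On this event $y/(25\sqrt\ell)\in\mathcal B$. ∎

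### A.2 Missing Proofs in the Regret Analysis

**Proof of Theorem 1.** The regret is at most $2T$, so we may assume $d\le T$.

Let $\phi_t(a)=\mathbb E[u\mid x_t,a]$. The function $h_t(w)=\sup_a\langle w,\phi_t(a)\rangle$ is deterministic, convex and $1$-Lipschitz. Define
$$H_t(c;v)=\tfrac12\big(h_t(c+v)+h_t(c-v)\big)-h_t(c).$$
This is even and convex in $v$, and $0\le H_t(c;v)\le\|v\|$. A subscript $t$ on a variable of the algorithm denotes its value just after line 1 of round $t$. Put $e_t^s=\widehat w_t^s-w^\star$.

We draw all randomness in advance. Each pair of a level and a round has its own Gaussian vectors and its own seeds for $\mathsf{Base}$, used if an epoch starts there. Each round has independent draws of the level and the copy. It also has one seed that generates $z_t$ from $(x_t,a_t)$, and another that generates $\eta_t$ from $(x_t,a_t,z_t)$.

**Step 1: three consequences of convexity.** Fix $s$ and $t$, and write $c=\widehat w_t^{s-1}$ and $e=e_t^{s-1}$. For each of the $2M$ copies $j$ of level $s$, let $\phi_j$ be the mean feature of the action it would play if chosen. Let
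$$b_j=h_t(c+p_j)-\langle c+p_j,\phi_j\rangle\ge0,\qquad \gamma_t^s=\frac1{2M}\sum_j\big(b_j+\langle p_j,\phi_j\rangle\big),\qquad \bar\phi=\frac1{2M}\sum_j\phi_j.$$
Since the perturbations come in opposite pairs, these definitions give
$$\gamma_t^s=\frac1M\sum_{i=1}^MH_t(c;p_i)+\big(h_t(c)-\langle c,\bar\phi\rangle\big).$$
Both terms are nonnegative. Hence
$$0\le\frac1M\sum_{i=1}^MH_t(c;p_i)\le\gamma_t^s\qquad\text{and}\qquad\langle c,\bar\phi\rangle\ge h_t(c)-\gamma_t^s.\tag{1}$$

Since $w^\star=2c-(w^\star+2e)$, we get
$$\langle w^\star,\bar\phi\rangle\ge2h_t(c)-2\gamma_t^s-h_t(w^\star+2e).$$
Convexity gives $2h_t(c)\ge3h_t(w^\star)-h_t(w^\star-2e)$. Therefore
$$h_t(w^\star)-\langle w^\star,\bar\phi\rangle\le2\gamma_t^s+2H_t(w^\star;2e)\le2\gamma_t^s+H_t(w^\star;7e).\tag{2}$$

Finally, for every $v$,
$$w^\star\pm7v=\tfrac78(c\pm8v)+\tfrac18(w^\star-7e),\qquad c=\tfrac67w^\star+\tfrac17(w^\star+7e).$$
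Applying convexity to these identities in turn yields
$$\begin{aligned}H_t(w^\star;7v)&\le\tfrac78H_t(c;8v)+\tfrac78h_t(c)+\tfrac18h_t(w^\star-7e)-h_t(w^\star)\\&\le H_t(c;8v)+\tfrac14H_t(w^\star;7e).\end{aligned}\tag{3}$$

**Step 2: the ensemble covers the estimation error.** We claim that for each $s\in[S]$,
$$\mathbb E\sum_tH_t(\widehat w_t^{s-1};8e_t^s)\le4\,\mathbb E\sum_t\gamma_t^s+1.\tag{4}$$
For deterministic $\tau\le\tau'$, define
$$F_{\tau,\tau'}(y)=\sum_{t=\tau}^{\tau'}H_t\big(\widehat w_\tau^{s-1};\rho(V_\tau^s)^{-1/2}y\big).$$
The Gaussian vectors of the pair $(s,\tau)$ are independent of this function, so Lemma 1(a) applies to them.

Let $\mathcal G_s$ be generated by all the randomness except the noise seeds of the rounds assigned to levels $s,\dots,S$. A level is influenced only by its own follow-ups and by lower levels, and publication times depend only on features. So $\mathcal G_s$ determines all estimates of level $s-1$. It also determines all actions, follow-ups and publication times of level $s$.

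Given $\mathcal G_s$, the function $F_{\tau,\tau'}$ is therefore fixed, and the noises of level $s$ are independent, centered and $1$-sub-Gaussian. With $V=V_\tau^s$,
$$V^{1/2}e_\tau^s=-V^{-1/2}w^\star+\sum_tV^{-1/2}u_t\eta_t,\tag{5}$$
where the sum runs over the rounds included in $V$. This vector meets the conditions of Lemma 1(b).

By a union bound, both conclusions of Lemma 1 hold for all pairs $(\tau,\tau')$ outside an event of probability $2T^2e^{-\ell}$. During an epoch $[\tau,\tau']$ of level $s$, the quantities $\widehat w^{s-1}$, $V^s$ and $e^s$ are constant. Since $\rho=8\cdot25\sqrt\ell$, the good event and (1) give
$$\sum_{t=\tau}^{\tau'}H_t(\widehat w_t^{s-1};8e_t^s)\le\mathrm{med}(F_{\tau,\tau'})\le\frac4M\sum_iF_{\tau,\tau'}(\xi_i)\le4\sum_{t=\tau}^{\tau'}\gamma_t^s.$$
Sum this over the epochs. By (5), $\mathbb E\|e_t^s\|^2\le1+d$. By Cauchy–Schwarz, the bad event contributes at most $8T\sqrt{2(1+d)T^2e^{-\ell}}\le1$. This proves (4).

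**Step 3: errors contract between levels.** Put $q_0=q_1/2$ and
$$\Gamma_s=q_s\,\mathbb E\sum_t\gamma_t^s,\qquad J_s=q_s\,\mathbb E\sum_tH_t(w^\star;7e_t^s).$$
Then $J_0\le7Tq_0\le7/2$. Apply (3) with $v=e_t^s$, and then (4). As $q_s=2q_{s-1}$,
$$J_s\le4\Gamma_s+q_s+\tfrac12J_{s-1}.$$
Summing gives $\sum_{s=0}^SJ_s\le9+8\sum_{s=1}^S\Gamma_s$. The level and the copy are drawn independently of the past, so (2) gives
$$\mathrm{Regret}(T)\le\sum_{s=1}^S(2\Gamma_s+2J_{s-1})\le18+18\sum_{s=1}^S\Gamma_s.\tag{6}$$
For the same reason,
$$\sum_s\Gamma_s=\mathbb E\sum_tb_t+\mathbb E\sum_t\langle p_t,\phi_t(a_t)\rangle,$$
where $b_t$ and $p_t$ belong to the copy chosen in round $t$. We bound the two sums separately.

**Step 4: the cost of the base learners.** By Fact 1, a level publishes at most $d\log_2(1+T/d)$ times. Each level therefore has $O(dL)$ epochs, and $O(dL^3)$ copies are created in total.

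Consider a copy with objective $w$. Condition on the history before its creation, on $w$, and on all draws of levels and copies. The copy then faces an initial part of a fixed sequence of at most $m$ contexts. Pad this sequence to length $m$, and let the copy continue virtually if it is discarded early. This only adds nonnegative terms. By Assumption 1, its expected contribution to $\sum_tb_t$ is at most $\max\{1,\|w\|\}R(m)$.

By (5), each coordinate of the noise part of $e_t^s$ is $1$-sub-Gaussian, and the bias has norm at most $1$. Thus
$$\mathbb E\max_{s,t}\|\widehat w_t^s\|\le2+\sqrt{2d\log(2STd)}.$$
A fresh perturbation has expected norm at most $\rho\sqrt d$. Consequently
$$\mathbb E\sum_tb_t=O\big(dL^3\cdot\sqrt{dL}\cdot R(m)\big).$$

**Step 5: the cost of the perturbations.** Let $\Lambda$ be the supremum of $|\langle\xi,\theta\rangle|$ over the following choices. The vector $\xi$ is a Gaussian vector of some pair $(s,\tau)$, and $\theta$ is the unit vector along a nonzero $(V_\tau^s)^{-1/2}\phi_t(a)$, for some $t$ and $a$.

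Then $\Lambda$ is at most the largest norm among $STM$ standard Gaussian vectors. For finite $K$, it is also a maximum of at most $ST^2MK$ absolute values of standard normal variables. Hence
$$\mathbb E\Lambda^2=O(\min\{d,\log K\}+L).$$

Let $V_t$ and $A_t$ be the matrices of the level chosen in round $t$. From $A_t\succeq V_t$ and $\det A_t\le2\det V_t$ we get $A_t\preceq2V_t$. Jensen's inequality and Fact 1, applied to each level, give
$$\mathbb E\sum_t\|\phi_t(a_t)\|_{V_t^{-1}}^2\le2\,\mathbb E\sum_t\|u_t\|_{A_t^{-1}}^2\le4Sd\log(1+T/d).$$
We have $\langle p_t,\phi_t(a_t)\rangle\le\rho\Lambda\|\phi_t(a_t)\|_{V_t^{-1}}$. By Cauchy–Schwarz,
$$\mathbb E\sum_t\langle p_t,\phi_t(a_t)\rangle\le\rho\sqrt{\mathbb E\Lambda^2}\,\sqrt{4TSd\log(1+T/d)}=O\Big(L^2\sqrt{dT\min\{d,\log(2K)\}}\Big).$$
Substituting Steps 4 and 5 into (6) proves the theorem. ∎

### A.3 Missing Proofs in the Lower Bound

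**Proof of Theorem 2.** Set
$$k=\lceil d/4\rceil,\qquad N=64\lceil T/d\rceil,\qquad\tau=\sqrt{\frac{2\log(8T)}d},\qquad\Delta=\min\Big\{1,\frac{R(N)}{2N\tau}\Big\}.$$

**The problem.** Let $W$ be a countable dense subset of the unit sphere. The actions are the pairs $(w,j)\in W\times[N]$. An environment consists of unit vectors $v_1,\dots,v_k$ and a map $\mathrm{key}:W\to[N]$.

Let $g(w)=\max_i|\langle w,v_i\rangle|$. Let $v(w)\in\{\pm v_i\}$ satisfy $\langle w,v(w)\rangle=g(w)$, with ties broken in a fixed order. The action $(w,j)$ is *open* if $g(w)>\tau$ or $j=\mathrm{key}(w)$. An open action returns $z=u=\Delta v(w)$. Every other action returns $0$.

**The problem is $R$-learnable.** Suppose first that the known reward is some $w\in W$. Play $(w,1),(w,2),\dots$ until an action is open, and then repeat that action. It is optimal. If $g(w)>\tau$, there is no regret. Otherwise the regret over $n$ rounds is at most
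$$\Delta\tau\min\{n,N\}\le\frac{R(N)}{2N}\min\{n,N\}\le\frac{R(n)}2,$$
by the two monotonicity properties of a rate.

For a general unit vector, use a point of $W$ within distance $R(n)/(4n)$. This adds at most $R(n)/2$. For a shorter vector, use its direction, which only scales the regret down.

**The prior.** Draw the vectors $v_i$, the keys and an index $J\in[k]$ independently and uniformly. Let $w^\star$ be the direction, and $D$ the length, of the component of $v_J$ orthogonal to all the other $v_i$. Then $0<D\le1$ almost surely, and
$$\mathbb ED\ge\mathbb ED^2=\frac{d-k+1}d\ge\frac34.$$
Every $w\in W$ close enough to $w^\star$ has $v(w)=v_J$, so the best action earns $\Delta D$. Every outcome other than $\pm\Delta v_J$ earns $0$.

**Counting discoveries.** Consider the *silent run*, in which the learner sees the true follow-ups and all rewards are replaced by $0$. This run is independent of $J$. Say that $v_i$ is *found* when $\pm\Delta v_i$ is first returned. It is found *by luck* if $g(w_t)>\tau$ in that round, and *by key* otherwise.

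To bound luck, delete $v_i$ from the environment and repeat the silent run. (If no vector remains, all actions return $0$.) The new run is independent of $v_i$. Any action that does not return $\pm\Delta v_i$ has the same outcome after the deletion. So the two runs play the same actions up to and including the round in which $v_i$ is found. Finding it by luck thus requires $|\langle w_t,v_i\rangle|>\tau$ for some action of the new run. By Fact 3, this has probability at most $2Te^{-d\tau^2/2}=1/4$.

To bound keys, condition on the vectors and consider only those $w$ with $g(w)\le\tau$. Distinct vectors found by key require distinct $w$. At most $2T/N$ values of $w$ are played more than $N/2$ times. An undiscovered key is uniform over the untried indices. So each of the first $N/2$ plays of $w$ discovers its key with conditional probability at most $2/N$. The expected number of vectors found by key is therefore at most $4T/N\le k/4$.

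**Conclusion.** The silent run finds $v_J$ with probability at most $1/2$. When it does not, it coincides with the true run, and the regret is $T\Delta D$. Hence the expected regret is at least
$$T\Delta\big(\mathbb ED-\tfrac12\big)\ge\frac{T\Delta}4.$$
Finally, $N\le128T/d$ and $R(N)\ge R(\lceil T/d\rceil)$, so
$$T\Delta\ge\min\Big\{T,\ \frac{d\,R(\lceil T/d\rceil)}{256\,\tau}\Big\}.\qquad∎$$

### A.4 Missing Proofs in Generalizations

**Proof of Proposition 1.** Let $W$ be a $1/T$-net of the unit ball with $|W|\le(3T)^d$. Run $\mathsf{Base}(w,T)$ for every $w\in W$, and feed every $z_t$ to all the copies. This is a valid run of each copy, because the law of $z_t$ does not depend on the action. Let $a_t^w$ be the action proposed by copy $w$.

Let $\mathcal C_t$ be the ellipsoid of Fact 1, built from the rounds actually played and intersected with the unit ball. Choose a copy $w_t$ by Hedge and play its action. After seeing $z_t$, give each copy the gain
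$$g_t(w)=\max_{w'\in\mathcal C_t}\langle w',u(x_t,a_t^w,z_t)\rangle,$$
or $0$ if $\mathcal C_t$ is empty. Given the past, the vector $g_t$ is independent of $w_t$.

Let $w^\circ\in W$ be within $1/T$ of $w^\star$. By Fact 5,
$$\mathbb E\sum_t\big(g_t(w^\circ)-g_t(w_t)\big)\le\sqrt{2Td\log(3T)}.$$
With probability at least $1-1/T$, we have for all $t$ that
$$g_t(w^\circ)\ge\langle w^\star,u(x_t,a_t^{w^\circ},z_t)\rangle,\qquad g_t(w_t)\le\langle w^\star,u_t\rangle+2\zeta\|u_t\|_{A_t^{-1}}.$$
The failure event costs $O(1)$. Copy $w^\circ$ has regret at most $R(T)+2$ for $w^\star$. By Fact 1, $\zeta\sum_t\|u_t\|_{A_t^{-1}}=O(Ld\sqrt T)$. Adding these bounds proves the claim. ∎

**Proof of Theorem 3.** Let $\tau=\lambda^{-1/2}$ and $k=\lceil\log(4T)/\log\lambda\rceil$, so that $\tau^{2k}\le1/(4T)$.

**A variable that misaligned rewards barely see.** For $j=0,\dots,k$, let $s_j=\frac12+\frac j{2k}$. Let $Y$ equal $(-1)^j\sqrt{s_j}$ with probability $\binom kj/(Z\sqrt{s_j})$. The normalizing constant satisfies $2^k\le Z\le\sqrt2\cdot2^k$. Put $G(c)=\mathbb E\tanh(cY)$. We use the classical identities
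$$\tanh y=\sum_{l\ge0}\frac{2y}{y^2+a_l^2},\qquad\sum_{j=0}^k\binom kj\frac{(-1)^j}{A+jB}=\frac{k!\,B^k}{\prod_{j=0}^k(A+jB)},$$
where $a_l=(l+\frac12)\pi$. They give
$$G(c)=\frac{k!}{Z(2k)^k}\,c^{2k+1}\sum_{l\ge0}\frac2{\prod_{j=0}^k(c^2s_j+a_l^2)}.$$
So $G$ is odd and has the sign of $c$. Since $a_l\ge1$ and $\sum_l2/a_l^2=1$,
$$|G(c)|\le|c|^{2k+1}.$$
For a lower bound, keep only the term $l=0$. Using $k!\ge(k/e)^k$ and $1+a_0^2\le3.5$,
$$G(1)\ge\sqrt2\,(4e)^{-k}\,3.5^{-k-1}\ge0.4\cdot40^{-k}.$$

**The problem.** The actions are the pairs $(w,j)$ with $\|w\|\le1$ and $j\in[4T]$. An environment consists of a unit vector $v$ and a key $j^\star\in[4T]$. The action $(w,j)$ is open if $|\langle w,v\rangle|>\tau$ or $j=j^\star$. An open action returns
$$z=u=\mathrm{sign}(\langle w,v\rangle)\,Yv,$$
with a fresh $Y$ and $\mathrm{sign}(0)=1$. Every other action returns $0$.

If the reward parameter $w$ is known, try $(w,1),(w,2),\dots$ until an action is open, and then repeat it. It earns $|G(\langle w,v\rangle)|$, which is optimal. There is regret only if $|\langle w,v\rangle|\le\tau$. It is then at most $4T\tau^{2k+1}\le1$ at every horizon. This proves (1).

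If the environment is known, there are only three distinct outcome laws. The problem is then a three-armed bandit, which proves (2).

For (3), draw $v$ and $j^\star$ uniformly and independently. Put $w^\star=v$ and use noiseless rewards. Until it plays an open action, the learner sees only zeros and follows a fixed sequence of actions. By Fact 3, this sequence contains an open action with probability at most $2Te^{-d\tau^2/2}+\frac14=\frac12$. The regret is therefore at least
$$\tfrac12TG(1)\ge\tfrac15T\cdot40^{-k}\ge\frac T{200}(4T)^{-4/\log\lambda}.\qquad∎$$

For Theorem 4, write $\mu f=\mathbb E_{u\sim\mu}f(u)$. A *mixed* $\epsilon$-record sequence is defined as in Definition 1, with distributions in place of points: $\mu_if_i\ge\mu_if_j+\epsilon$ for all $j<i$.

**Lemma 2.** *Let $\epsilon\in(0,1]$. A mixed $\epsilon$-record sequence of length $n\ge(5/\epsilon)^r$ contains an $\epsilon/2$-record sequence of length $r+1$.*

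*Proof.* We use induction on $r$. The case $r=0$ is trivial, so let $r\ge1$ and hence $n\ge5$. For each $j<n$, the function $f_n-f_j$ is at most $2$ and has $\mu_n$-mean at least $\epsilon$. It is therefore at least $\epsilon/2$ with $\mu_n$-probability at least $\epsilon/4$.

By averaging, some point $u$ satisfies $f_n(u)\ge f_j(u)+\epsilon/2$ for at least $\frac\epsilon4(n-1)\ge(5/\epsilon)^{r-1}$ indices $j$. Apply the induction hypothesis to these indices and append $(f_n,u)$. ∎

**Proof of Theorem 4, sufficiency.** Suppose all record lengths are finite and the problem is $R$-learnable with $R(n)=o(n)$. Fix $\epsilon\in(0,1)$. By Lemma 2, mixed $\epsilon$-record sequences have length at most some finite $k$. We give an algorithm with regret at most $10\epsilon T+o(T)$. This suffices, since $\epsilon$ is arbitrary.

**The algorithm.** Use $B=\lceil k/\epsilon\rceil$ blocks of $n=\lfloor T/B\rfloor$ rounds. The remaining rounds cost at most $2B$. Maintain a set $\mathcal C$, initially $\mathcal F$, and play arbitrarily if it becomes empty. In each block, do the following.

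1. Choose a longest mixed $\epsilon$-record sequence in $\mathcal C$. Repeat entries if necessary to obtain a list $g_1,\dots,g_k$. As the sequence cannot be extended,
$$\max_i\mu g_i\ge\mu f-\epsilon\qquad\text{for all }f\in\mathcal C\text{ and all }\mu.\tag{7}$$
2. For each $i$, start two copies of $\mathsf{Base}(g_i,n)$, called the *scout* and the *worker*.
3. In each round, with probability $\epsilon$, use a uniformly random scout. Otherwise use worker $i_t\sim\pi_t$. Here $\pi_t$ is given by Hedge with gains $\widehat g_{t,i}=\frac k\epsilon\,g_i(u_t)\mathbf 1\{\text{scout }i\text{ is used}\}$.
4. At the end of the block, call a worker *busy* if it was used at least $\epsilon n/k$ times. For each busy worker $i$, let $\widehat\mu_i$ be the empirical law of its features and $\bar r_i$ its average reward. Remove from $\mathcal C$ every $f$ with $\widehat\mu_if>\bar r_i+\epsilon$.

The actions in a block do not depend on the rewards in that block. So, outside an event of probability $2Bk\,e^{-\epsilon^3n/(2k)}=o(1)$, every busy worker satisfies $|\bar r_i-\widehat\mu_if^\star|\le\epsilon$. Call this good event $\mathcal E$. On $\mathcal E$, the true reward $f^\star$ is never removed.

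**The workers score well on their own objectives.** Condition on the history before a block in which $f^\star\in\mathcal C$. The rounds given to a scout are chosen by independent coins. The rounds given to a worker are chosen by coins and by the scouts' observations. Neither choice depends on that copy's own observations, so Assumption 1 applies to every copy, with padding as in Appendix A.2.

Given the past, $\widehat g_{t,i}$ has mean at most $h_t(g_i)$. Assumption 1 also gives $\mathbb E\sum_t\widehat g_{t,i}\ge\sum_th_t(g_i)-\frac k\epsilon R(n)$. By Fact 5,
$$\mathbb E\sum_t\sum_i\pi_{t,i}h_t(g_i)\ge\max_i\sum_th_t(g_i)-\frac k\epsilon\Big(R(n)+\sqrt{2n\log k}\Big).$$
Apply (7) with $\mu$ equal to the block average of the feature laws of actions that are arbitrarily close to optimal for $f^\star$. This gives $\max_i\sum_th_t(g_i)\ge\sum_th_t(f^\star)-\epsilon n$.

Restricting to worker rounds loses at most $\epsilon n$, and the workers' own regret is at most $kR(n)$. Summing over the blocks,
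$$\mathbb E\sum_{\text{worker rounds}}g_{i_t}(u_t)\ge\sum_{t=1}^Th_t(f^\star)-2\epsilon T-o(T).\tag{8}$$

**Their objectives rarely overstate the reward.** Call a block *bad* if some busy worker has $\widehat\mu_ig_i\ge\bar r_i+2\epsilon$. Every objective $g$ used in a later block then satisfies $\widehat\mu_ig\le\widehat\mu_ig_i-\epsilon$. Take one such pair $(g_i,\widehat\mu_i)$ from each bad block, and list the pairs in reverse order of time. They form a mixed $\epsilon$-record sequence. Hence there are at most $k$ bad blocks.

On $\mathcal E$, in a block that is not bad, each busy worker has $\widehat\mu_i(g_i-f^\star)\le3\epsilon$. The other workers together use at most $\epsilon n$ rounds. Thus, on $\mathcal E$,
$$\sum_{\text{worker rounds}}\big(g_{i_t}(u_t)-f^\star(u_t)\big)\le5\epsilon T+2kn\le7\epsilon T.$$
The scout rounds earn at least $-\epsilon T$ in expectation. Together with (8), this bounds the regret by $10\epsilon T+o(T)$. ∎

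**Proof of Theorem 4, necessity.** Suppose $\mathrm{rec}_\epsilon(\mathcal F)=\infty$, and let $N\ge1$. From a long enough record sequence, keep $N$ entries whose values $f_i(u_i)$ lie in one interval of length $\epsilon/2$. Reversing their order gives pairs $(f_i^N,u_i^N)_{i\le N}$ with
$$f_i^N(u_i^N)\ge f_i^N(u_j^N)+\epsilon/2\qquad\text{for all }j<i.\tag{9}$$

**The problem.** The contexts are the positive integers, and $\mathcal A(x)=[x]$. An environment is a pair $(N,\theta)$ with $\theta\in[N]$. The threshold of context $N$ is $\theta$, and the threshold of every other context is $1$. The follow-up is one bit, which says whether the action $j$ is at most the threshold. The feature is $u_j^x$ if it is, and $u_1^x$ otherwise.

**Known reward.** Given $f\in\mathcal F$ and $n$, treat each context $x$ separately. For $l\in\{-1,-1+\frac1n,\dots,1\}$, let $j(l)$ be the least index with $f(u_j^x)\ge l$, or $\infty$ if there is none. Then $j(l)$ is nondecreasing, and $j(-1)=1$.

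Binary search finds the largest $l$ for which $j(l)$ is at most the threshold, using at most $\lceil\log_2(2n+1)\rceil$ plays. The action $j(l)$ is then within $1/n$ of optimal. In contexts other than $N$, all actions have the same feature and there is no regret. The problem is therefore $R$-learnable with $R(n)=2\log_2(2n+1)+3$.

**Unknown reward.** Given $T$, present the context $N=2\cdot4^T$ in every round. Draw $\theta$ uniformly, put $f^\star=f_\theta^N$, and let the rewards take values in $\{-1,1\}$. Each round has at most four possible observations. So a deterministic learner can play fewer than $4^T$ distinct actions over all its possible histories.

With probability at least $1/2$, the index $\theta$ is neither one of these actions nor equal to $1$. In that case every feature is some $u_j^N$ with $j<\theta$. By (9), every round then costs at least $\epsilon/2$. The regret is at least $\epsilon T/4$. ∎

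## Appendix B: Technical Lemmas

**Fact 1** (Abbasi-Yadkori et al., 2011, Lemmas 10–11 and Theorem 2). Let $\|u_t\|\le1$ and $A_t=I+\sum_{\tau<t}u_\tau u_\tau^\top$. Then
$$\sum_{t\le T}\|u_t\|_{A_t^{-1}}^2\le2\log\det A_{T+1}\le2d\log(1+T/d).$$
Suppose also that $r_t=\langle w^\star,u_t\rangle+\eta_t$, with $\|w^\star\|\le1$ and conditionally $1$-sub-Gaussian noise. With probability at least $1-1/T$, the ridge estimates satisfy, for all $t\le T$,
$$\|\widehat w_t-w^\star\|_{A_t}\le\zeta:=1+\sqrt{d\log(1+T/d)+2\log T}.$$

**Fact 2** (Boucheron et al., 2013, Theorem 5.5). If $N$ is $\kappa$-Lipschitz and $\xi\sim N(0,I_d)$, then $\mathbb Ee^{\theta(N(\xi)-\mathbb EN(\xi))}\le e^{\theta^2\kappa^2/2}$ for all $\theta$. In particular, $\mathrm{Var}\,N(\xi)\le\kappa^2$.

**Fact 3** (Ball, 1997, Lemma 2.2). If $v$ is uniform on the unit sphere of $\mathbb R^d$ and $\|w\|\le1$, then $\mathbb P(|\langle w,v\rangle|>\tau)\le2e^{-d\tau^2/2}$ for all $\tau\ge0$.

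**Fact 4** (Shaked and Shanthikumar, 2007, Theorem 3.A.1). Suppose $\mathbb EX=\mathbb EY$ and $\mathbb E(X-t)_+\le\mathbb E(Y-t)_+$ for all real $t$. Then $\mathbb E\psi(X)\le\mathbb E\psi(Y)$ for every convex $\psi$.

**Fact 5** (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2). For any gains $g_1,\dots,g_n\in[-G,G]^k$, Hedge produces distributions $\pi_t$, each depending only on earlier gains, such that
$$\max_i\sum_tg_{t,i}-\sum_t\langle\pi_t,g_t\rangle\le G\sqrt{2n\log k}.$$

**Fact 6** (Lattimore and Szepesvári, 2020, Theorem 24.2). Consider the linear bandit on the unit ball of $\mathbb R^d$ with standard Gaussian noise and $d\le2T$. Every algorithm has regret at least $d\sqrt T/(16\sqrt3)$ for some parameter with $\|w^\star\|^2=d^2/(48T)$.
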